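# Certifying Supplementary SSO Damping Controls for Converter Fleets of Any Size on RL Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Supplementary controllers for weak-grid subsynchronous oscillations (SSOs) are commonly designed for one converter behind a Thevenin equivalent and then tested with a few converters. This paper determines when such designs remain valid in every fleet formed by tying single-converter systems of arbitrary ratings together with RL lines. For arbitrary converter dynamics, including adaptation and current limits, all fleets obey an $\mathcal L_2$-gain bound if and only if each converter obeys a local dissipation inequality with a common nonlinear multiplier that is monotone along the lines. The remaining results concern linearized converters that are stable on a stiff bus, in networks with a uniform $r/l$ ratio and a lower bound on the generalized short circuit ratio. There, a monotone multiplier is also necessary and sufficient for robust stability. If the converters differ only in the filter of one scalar supplementary loop, two-converter tests decide the stability of all fleets. With a two-input, two-output supplementary channel, no fixed test size does so. For every even $n\ge4$, we construct $n$ controllers such that any $n-1$ of them are stable together in every such network, while all $n$ oscillate in a grid of any prescribed strength. Consequently, no convex certificate with a fixed number of common parameters per frequency is exact. Tests of bounded size do suffice when they also bound the gain.

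## I. Introduction

Grid-following converters (GFLCs) have been involved in many SSO events [1]. Some of these modes arise between a converter and a weak grid, and others arise among converters [2]. A supplementary damping controller is an attractive remedy because it leaves the vendor's controls in place. Its designer, however, rarely knows how many other converters will surround it, how they will be connected, or which of them will carry a damper. This paper asks what must be verified for the design to work in all such cases.

### A. Literature Review on Certifying SSO Damping

*(i) Design for a given system:* Feedback from voltage magnitude to active power was studied in [3]. Ameli, Karunaratne, Chaudhuri, and Lagoa [4], whose work is the starting point here, made this loop adaptive. They proved a dissipation inequality for one GFLC, simulated systems with up to two GFLCs, and left the multi-converter analysis open. Decentralized dampers for a known two-GFLC system are designed in [5].

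*(ii) Identical converters:* A network of identical converters decouples into single-converter systems, which leads to the generalized short circuit ratio (gSCR) [6].

*(iii) Heterogeneous converters:* Converters that pass individual tests can be unstable together [7]. Decentralized certificates exclude this through passivity, gain, phase, or Davis–Wielandt shell conditions [8], [9]. Reference [10] casts the main families as linear matrix inequalities in a frequency-dependent multiplier and optimizes that multiplier. These conditions are sufficient. Converse results are known for a scalar frequency-control criterion [11] and for uncertainty sets defined by quadratic constraints [12].

### B. Gaps in Literature

*1. Closed-loop guarantees:* The inequality in [4] treats the grid current as an external disturbance. In a fleet, that current responds to the converter's voltage, so the inequality alone does not establish stability.

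*2. Exactness:* When the search in [10] fails, it is not known whether an unstable network exists. To our knowledge, no necessary and sufficient local condition is available for heterogeneous $dq$ models connected by lines.

*3. Size of the test system:* It is not known what a successful two-converter study proves about larger fleets.

### C. Contributions of This Work

(a) Theorem 1 gives a local condition that is necessary and sufficient for a gain bound on all fleets of interconnected Thevenin systems. It allows nonlinear converters and unequal $r/l$ ratios.

The other results assume linearized converters that are stable on a stiff bus, a uniform $r/l$ ratio, and a lower bound on the gSCR.

(b) Theorem 2 shows that robust stability of all fleets is equivalent to a monotone multiplier at each frequency. It also gives the exact worst-case gain.

(c) Theorem 3 shows that two-converter tests are conclusive when converters share an operating point and differ only in one scalar loop, such as the loop of [4] with its estimate frozen.

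(d) Theorem 4 shows that no fixed test size is conclusive for two-input, two-output dampers. It follows that certificates with a common quadratic multiplier can overstate the required grid strength by an arbitrarily large factor.

(e) Theorem 5 shows that a gain bound on fleets of polynomial size extends, with a small loss, to all fleets.

Several ideas come from elsewhere. The inequality between monotone maps and Laplacian matrices underlies Zames–Falb multipliers [13]. Their roles are exchanged here: the matrix is uncertain and the monotone map is the multiplier. Non-Euclidean norms give sufficient conditions for diffusively coupled systems in [14], and a similar finite duality describes cable webs under tension [15]. Theorem 3 uses the lifting behind Davis–Wielandt shells [16]. Theorem 4 uses the different spectra of asymmetric chains and rings [17], and its corollary parallels the absence of a degree bound for Lyapunov functions of switched systems [18].

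## II. Notations and Preambles

The set $\overline{\mathbb C}_+$ is the closed right half-plane together with $\infty$. The set $\mathcal{RH}_\infty$ contains the proper, stable, real-rational transfer matrices. The space $\mathbb C^2$ has norm $|\cdot|$ and real inner product $\langle x,y\rangle=\operatorname{Re}x^{\mathsf H}y$. The symbols $\otimes$ and $\circ$ denote Kronecker and entrywise products.

The convex cone $\mathcal Z$ consists of the real symmetric positive semidefinite matrices with nonpositive off-diagonal entries. A *grounded Laplacian* is a member of $\mathcal Z$ with nonnegative row sums.

**Definition 1.** A map $\phi$ on a real Hilbert space is *monotone* if $\langle\phi(v)-\phi(v'),v-v'\rangle\ge0$ for all $v,v'$. A map on $\mathbb C^2$ is *homogeneous* if $\phi(tv)=t\phi(v)$ for all $t\in\mathbb C$.

## III. Modeling of Grids with Multiple GFLCs

Signals are deviations from a steady state, in a common frame rotating at $\omega_s$. A line with reactance $x$ and ratio $\rho=r/l>0$ has impedance $xZ_\rho(s)$, where

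$$Z_\rho(s)=\frac{s+\rho}{\omega_s}I+\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

Fix a reference ratio $\rho_0$, and put $Z=Z_{\rho_0}$ and $F_\rho=ZZ_\rho^{-1}\in\mathcal{RH}_\infty$.

### A. Modeling of a GFLC and Its Thevenin Equivalent

A *unit* is a converter with its controls, filter, transformer, terminal capacitor, and dedicated feeder. It draws the per-unit current $i$ from a bus with voltage $v$. A *type* specifies a unit's dynamics and operating point, including its voltage angle. A *catalog* is a set of types.

A *cell* is a unit together with a Thevenin branch of ratio $\rho_0$ and per-unit reactance $1/\lambda$. Define

$$w=Zi+\lambda v .$$

An isolated cell satisfies $w=d$, where $d$ is $\lambda$ times the deviation of the Thevenin voltage. Thus the pairs $(v,w)$ are the data of a single-converter test.

### B. Modeling of the Network

A *fleet* consists of finitely many cells from the catalog. Cell $k$ has an arbitrary rating $S_k>0$ and is attached to bus $\nu(k)$. Every bus carries at least one cell. Arbitrary lines, with ratios in a given set $\mathcal R$, join buses to each other or to an infinite bus with $v_0=0$. The current law at bus $\nu$ is

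$$\sum_{\nu(k)=\nu}S_k(w_k-d_k)+\sum_{\ell=(\nu,\nu')}x_\ell^{-1}F_{\rho_\ell}(v_\nu-v_{\nu'})=0. \tag{1}$$

As in [4], the Thevenin voltages are unrestricted, so they can support any combination of the catalog's operating points. We write $\|d\|_S^2=\sum_kS_k\|d_k\|^2$ and $\|v\|_S^2=\sum_kS_k\|v_{\nu(k)}\|^2$.

### C. Linearized Model

**Assumption 1.** All lines have ratio $\rho_0$, and the catalog is finite. Each type $a$ is internally stable on a stiff bus and satisfies $Zi=M_av$, where $M_a\in\mathcal{RH}_\infty^{2\times2}$ and $M_a(\infty)$ is a positive multiple of $I$.

The last property reflects the feeder inductance. With $N_a=\lambda I+M_a$, and with $N_k,M_k$ denoting the matrices of unit $k$, equation (1) becomes

$$\sum_{\nu(k)=\nu}S_k(N_kv_\nu-d_k)+\sum_{\nu'}L_{\nu\nu'}v_{\nu'}=0, \tag{2}$$

where $L$ is a grounded Laplacian. Let $S$ be the diagonal matrix of total bus ratings. The bus susceptance matrix is $B=L+\lambda S$, and the gSCR is the smallest eigenvalue of $S^{-1}B$, which is at least $\lambda$.

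Conversely, any network with gSCR at least $\lambda$ gives (2) after Kron reduction, with $L=B-\lambda S\in\mathcal Z$. The two classes of models coincide.

**Lemma 1.** *Every system (2) with $L\in\mathcal Z$ can be rescaled so that $L$ is a grounded Laplacian, without changing the number of units, their types, $\|v\|_S$, or $\|d\|_S$.*

*Proof.* The Perron–Frobenius theorem, applied to each irreducible block, gives a positive vector $t$ with $Lt\ge0$. Put $T=\operatorname{diag}t$. Then $TLT$ has nonnegative row sums. Replace $L,S_k,v_\nu,d_k$ by $TLT$, $t_{\nu(k)}^2S_k$, $v_\nu/t_\nu$, $d_k/t_{\nu(k)}$. ∎

We call any such system a *$\lambda$-fleet*. In the variables $\hat v_k=\sqrt{S_k}\,v_{\nu(k)}$ and $\hat d_k=\sqrt{S_k}\,d_k$, it reads

$$\hat v=(X\otimes I)\big(\hat d-\operatorname{diag}(M_k)\hat v\big),\qquad X_{kl}=\sqrt{S_kS_l}\,(B^{-1})_{\nu(k)\nu(l)}. \tag{3}$$

The symmetric matrix $X$ satisfies $0\preceq X\preceq I/\lambda$. Its entries are nonnegative because $B$ is a nonsingular M-matrix.

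The fleet is *stable* if $\det\big(I+(X\otimes I)\operatorname{diag}M_k(s)\big)$ has no zero in $\overline{\mathbb C}_+$. Its *gain* is the $\mathcal H_\infty$ norm of $\hat d\mapsto\hat v$.

### D. Modeling of Supplementary Controls

Consider a legacy unit with supplementary input $u$, such as the power modulations $(\tilde p,\tilde q)$, and local measurement $y$. Write

$$Zi=M_0v+P_1u,\qquad y=P_2v+P_3u,$$

where $M_0$ is as in Assumption 1 and $P_1,P_2,P_3\in\mathcal{RH}_\infty$. The controllers that keep this unit stable on a stiff bus are $u=Q(I+P_3Q)^{-1}y$, with $Q\in\mathcal{RH}_\infty$ and $I+P_3Q$ invertible at $\infty$. The choice $Q=Q_a$ produces the type

$$M_a=M_0+P_1Q_aP_2. \tag{4}$$

## IV. Exact Certificates for Supplementary SSO Damping Control

### A. Problem Formulation

Fix a horizon $t_f$ and let $\mathcal H=\mathcal L_2([0,t_f];\mathbb R^2)$. The lines start in steady state, so each $F_\rho$ is a bounded linear operator on $\mathcal H$.

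Let $\mathcal B\subset\mathcal H\times\mathcal H\times\mathbb R$ collect the triples $(v,w,c)$ produced by all trajectories of all cells in the catalog, where

$$c=\int_0^{t_f}|z|^2\,dt-V_0 .$$

Here $z$ is a chosen performance output, and $V_0$ is a chosen allowance for the cell's initial state. For example, one can use the voltage errors and initial storage of [4]. No linearity is assumed. Let $\mathcal V$ be the set of voltages occurring in $\mathcal B$.

A fleet trajectory assigns a triple in $\mathcal B$ and a disturbance $d_k\in\mathcal H$ to each cell, with a common voltage at each bus, so that (1) holds. The objective is

$$\sum_kS_kc_k\le\gamma^2\|d\|_S^2\quad\text{along every trajectory of every fleet.} \tag{5}$$

### B. Necessary and Sufficient Conditions

**Theorem 1.** *Let $\gamma>0$. Property (5) holds if and only if there is a map $\phi:\mathcal V\to\mathcal H$ such that*

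$$\langle\phi(v)-\phi(v'),F_\rho(v-v')\rangle\ge0,\qquad\langle\phi(v),F_\rho v\rangle\ge0 \tag{6}$$

*for all $v,v'\in\mathcal V$ and $\rho\in\mathcal R$, and*

$$2\langle\phi(v),w\rangle\ge c+\gamma^{-2}\|\phi(v)\|^2\quad\text{for all }(v,w,c)\in\mathcal B. \tag{7}$$

*Proof.* See the Appendix.

Condition (6) involves one line at a time, and (7) involves one cell at a time. For linear models, the multiplier can be chosen separately at each frequency, and robust stability already forces its existence.

**Theorem 2.** *Under Assumption 1, the following are equivalent.*

*(a) For some $\varepsilon>0$, every $\lambda$-fleet is stable when each $M_k$ receives its own additive perturbation in $\mathcal{RH}_\infty$ of norm less than $\varepsilon$.*

*(b) For some $\gamma>0$, every $\lambda$-fleet is stable with gain at most $\gamma$.*

*(c) For some $\gamma>0$ and every $\omega\ge0$, there is a monotone homogeneous map $\phi_\omega:\mathbb C^2\to\mathbb C^2$ such that*

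$$2\langle\phi_\omega(v),N_a(j\omega)v\rangle\ge|v|^2+\gamma^{-2}|\phi_\omega(v)|^2\quad\text{for all }a,v. \tag{8}$$

*Moreover, (b) and (c) hold for exactly the same values of $\gamma$.*

*Proof.* See the Appendix.

**Remark 1.** A linear $\phi_\omega$ gives a multiplier test of the kind used in [9], [10]. For any fixed $\phi_\omega$, inequality (8) is affine in $Q_a(j\omega)$. Once an operator has published a multiplier, each vendor therefore faces a separate convex design constraint.

## V. Case Studies and Results

The following studies are analytical. Each determines how large a test system must be.

### A. One Supplementary Loop: Two Converters Suffice

A *two-converter test system* has units of types $a,b$ and ratings $\theta,1-\theta$. Each unit reaches a common bus through a reactance $\xi_1$, in per unit of its own rating. A reactance $\xi_2-\xi_1$ joins that bus to the infinite bus. The parameters range over

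$$0\le\theta\le1,\qquad0\le\xi_1\le\xi_2\le1/\lambda,\qquad\xi_2>0 .$$

These systems are $\lambda$-fleets, and they include the single-converter tests.

**Theorem 3.** *Let Assumption 1 hold, and let all types have the form (4), with common $M_0,P_1,P_2$ and scalar $u$ and $y$. The following are equivalent.*

*(a) Every $\lambda$-fleet is stable.*

*(b) Every two-converter test system is stable.*

*(c) The functions $\chi_a(\xi,s)=\det(I+\xi M_a(s))$ have no zeros on $[0,1/\lambda]\times\overline{\mathbb C}_+$, and*

$$\frac{\chi_a(\xi_2,s)\,\chi_b(\xi_1,s)}{\chi_a(\xi_1,s)\,\chi_b(\xi_2,s)}\notin(-\infty,0) \tag{9}$$

*for all types $a,b$, all $\xi_1,\xi_2\in[0,1/\lambda]$, and all imaginary $s$.*

*Proof.* See the Appendix.

**Remark 2.** With its estimate frozen, the controller of [4] linearizes to a gain from voltage magnitude to $\tilde p$. Theorem 3 thus covers otherwise identical converters, at a common operating point, whose estimates have settled at different values. Including $Q_a=0$ covers every partial deployment of the damper.

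### B. Two Supplementary Channels: No Fixed Size Suffices

**Theorem 4.** *Let the lines have a uniform ratio. Let a legacy unit as in Section III-D be stable in the single-converter test for every reactance in $(0,1/\lambda]$. Suppose that $P_1$ and $P_2$ are $2\times2$ and nonsingular at $j\omega_*$, where $\omega_*>0$.*

*For every even $n\ge4$ and every $\Lambda\ge\lambda$, there are $n$ strictly proper linear supplementary controllers with zero dc gain, whose types satisfy Assumption 1, such that:*

*(i) All $\lambda$-fleets built from at most $n-1$ of these $n$ types are stable, with a common gain bound.*

*(ii) A ring of $2n$ equally rated units, with gSCR equal to $\Lambda$ and each type used twice, has an exponentially growing mode of frequency $\omega_*$.*

*Proof.* See the Appendix.

In particular, these controllers pass every test with fewer than $n$ retrofitted units. The controllers are of high order and are built to expose this effect. They are not proposed as designs.

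**Corollary 1.** *Fix $D$ and $\Lambda\ge\lambda$. Consider a certificate that asks, at each frequency, for a point of $\mathbb R^D$ lying in one convex set per type, where the set depends only on that type and the frequency. Suppose that it implies stability of all networks with uniform ratio and gSCR at least $\Lambda$. Then it rejects some catalog for which all $\lambda$-fleets are robustly stable.*

*Proof.* Apply Theorem 4 with $n\ge D+2$. If every subcatalog of $n-1$ types passed, Helly's theorem at each frequency would show that the whole catalog passes. This contradicts (ii). A rejected subcatalog is robustly stable by (i) and Theorem 2. ∎

A common quadratic separator for $dq$ models is a Hermitian $4\times4$ matrix, so $D=16$ covers all such separators. The corollary also covers multipliers expanded in any fixed finite family of nonlinear functions.

### C. Tests That Bound the Gain

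**Theorem 5.** *There is an absolute constant $C$ with the following property. Let Assumption 1 hold, and let $\kappa=\max_a\|N_a\|_\infty$, $\gamma\ge1/\kappa$, and $0<\varepsilon\le1/2$. Suppose that all $\lambda$-fleets with at most $C(\kappa\gamma)^{12}\varepsilon^{-6}$ units are stable with gain at most $\gamma$. Then all $\lambda$-fleets are stable with gain at most $(1+\varepsilon)\gamma$.*

*Proof.* See the Appendix.

**Remark 3.** The bound does not depend on the number of types or on their model orders. The proof also replaces (8), at each frequency, by a finite convex feasibility problem that is accurate within the factor $1+\varepsilon$. The exponents have not been optimized.

## VI. Conclusions and Future Work

A common nonlinear multiplier characterizes the gain bounds that survive every RL interconnection of Thevenin cells. Under Assumption 1, it also characterizes robust stability at a given gSCR, and no convex family of fixed finite dimension can replace it. In that setting, two-converter tests are conclusive when types differ in one scalar loop, whereas general supplementary controls admit no fixed test size.

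It remains open whether a fixed test size suffices for two arbitrary types. Other open problems are the extension of Theorems 2–5 to unequal $r/l$ ratios and series-compensated tie lines, and the size of the gap between linear and monotone multipliers for commercial converters.

## Appendix

### A. Proof of Theorem 1

**Lemma 2.** *Let $\mathcal H$ be a real Hilbert space and $\mathcal C\subset\mathcal H^m$ a convex cone containing $0$. Assign finitely many pairs $(w_k,c_k)\in\mathcal H\times\mathbb R$ to buses $\nu(k)\in\{1,\dots,m\}$, using every bus. For $S_k>0$, $d_k\in\mathcal H$, and $f\in\mathcal C$, put*

$$r_\nu=\sum_{\nu(k)=\nu}S_k(w_k-d_k)+f_\nu,\qquad E=\sum_kS_k(\gamma^2\|d_k\|^2-c_k).$$

*If $r=0$ always implies $E\ge0$, then some $\phi\in\mathcal H^m$ satisfies $\langle\phi,f\rangle\ge0$ on $\mathcal C$ and*

$$2\langle\phi_{\nu(k)},w_k\rangle\ge c_k+\gamma^{-2}\|\phi_{\nu(k)}\|^2\quad\text{for all }k.$$

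*Proof.* Let $\mathcal K$ be the set of all attainable pairs $(r,\tau)$ with $\tau>E$. In the variables $(S_k,S_kd_k,f)$, the map $r$ is linear and $E$ is convex, so $\mathcal K$ is convex. It is open, since small changes of $d$ move $r$ in any direction. It does not contain the origin.

The Hahn–Banach theorem gives $(\phi,\beta)\ne0$ with $2\langle\phi,r\rangle+\beta\tau\ge0$ on $\mathcal K$. Since $\tau$ is unbounded above, $\beta\ge0$. Since $r$ takes every value, $\beta\ne0$. Normalize $\beta=1$, so that $2\langle\phi,r\rangle+E\ge0$ always.

Letting all ratings tend to zero gives $\langle\phi,f\rangle\ge0$. For the second claim, take $f=0$ and $d_k=\gamma^{-2}\phi_{\nu(k)}$, and let all ratings except $S_k$ tend to zero. ∎

*Sufficiency.* Pair (1) with $\phi(v_\nu)$ and sum over the buses. By (6), each line contributes a nonnegative amount. With $\phi_k=\phi(v_{\nu(k)})$, this gives

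$$\sum_kS_k\langle\phi_k,w_k\rangle\le\sum_kS_k\langle\phi_k,d_k\rangle. \tag{10}$$

By (7),

$$\sum_kS_kc_k\le\sum_kS_k\big(2\langle\phi_k,d_k\rangle-\gamma^{-2}\|\phi_k\|^2\big)\le\gamma^2\|d\|_S^2 .$$

*Necessity.* For each $v\in\mathcal V$, select one triple with voltage $v$. Its inequality (7) confines $\phi(v)$ to a closed ball, which is nonempty by Lemma 2 with one cell. The product of these balls is compact in the product of the weak topologies. Every constraint in (6) and (7) defines a closed subset of this product.

A finite set of constraints involves finitely many voltages. Create one bus for each of them, and attach cells that realize the triples involved and the selected triples. Let $\mathcal C$ be the cone generated by the line terms of (1) at these voltages. Property (5) implies the hypothesis of Lemma 2, and its conclusion satisfies the given constraints. By compactness, all constraints can be satisfied at once. ∎

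### B. The Fleet Margin

Let $\mathcal N=(N_a)$ be a tuple of constant complex $2\times2$ matrices. Its *margin* $\sigma(\mathcal N)$ is the largest $\sigma\ge0$ such that $\|d\|_S\ge\sigma\|v\|_S$ for all complex solutions of all systems (2) built from $\mathcal N$. Complex conjugation preserves the margin. We use four further properties.

**(M1)** $|\sigma(\mathcal N)-\sigma(\mathcal N')|\le\max_a\|N_a-N_a'\|$. To see this, absorb the difference into $d$.

**(M2)** $\sigma(t\mathcal N+\mu I)\ge t\sigma(\mathcal N)$ for $t>0$ and $\mu\ge0$. To see this, replace $L$ by $(L+\mu S)/t$.

**(M3)** If all entries equal $N$, and $N+\mu I$ is invertible for all $\mu\ge0$, then the margin is positive. Indeed, diagonalizing $S^{-1/2}LS^{-1/2}$ bounds it below by $\inf_{\mu\ge0}\sigma_{\min}(N+\mu I)$.

**(M4)** All $\lambda$-fleets are stable with gain at most $\gamma$ if and only if $\sigma(\mathcal N(j\omega))\ge1/\gamma$ for all $\omega\ge0$.

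Only the stability claim in (M4) needs proof. The margin bound extends to $\omega=\infty$ by (M1). Replace $L$ by $L+\mu S$. For every $\mu\ge0$, the determinant associated with (3) has no zero on the extended imaginary axis. It tends uniformly to $1$ as $\mu\to\infty$. By the argument principle, it has no zero in $\overline{\mathbb C}_+$ at $\mu=0$.

### C. Proof of Theorem 2

*(c) ⇒ (b).* Use Lemma 1 and apply the sufficiency argument of Theorem 1 with $\mathcal H=\mathbb C^2$, $F_\rho=I$, and

$$\mathcal B=\{(v,N_a(j\omega)v,|v|^2)\}.$$

This gives $\sigma(\mathcal N(j\omega))\ge1/\gamma$, and (M4) applies.

*(b) ⇒ (c).* The necessity argument with the same $\mathcal B$ gives a monotone map satisfying (8). The set of such maps is convex and compact under pointwise convergence, and (8) forces $\phi(0)=0$. The transformations $\phi\mapsto t^{-1}\phi(t\,\cdot)$, for $t\in\mathbb C\setminus\{0\}$, preserve this set. They are continuous and affine, and they commute. The Markov–Kakutani theorem gives a common fixed point, which is homogeneous.

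Neither of these two implications changes $\gamma$.

*(b) ⇒ (a).* This is the small-gain theorem.

*(a) ⇒ (b).* By (M1), (M4), and compactness, it suffices to show that the margin is positive at each $\omega\in[0,\infty]$. At $\infty$, every $N_a$ is a positive multiple of $I$, so (10) with $\phi(v)=v$ proves this.

Fix a finite $\omega$. Work in $\mathbb C^2$ if $\omega>0$. Work in $\mathbb R^2$ if $\omega=0$, where real and imaginary parts of (2) decouple. Every sufficiently small matrix over the corresponding field is the value at $j\omega$ of a small function in $\mathcal{RH}_\infty$. After decreasing $\varepsilon$, we may therefore assume that (2) with $d=0$ has only the zero solution under all constant perturbations of norm less than $\varepsilon$.

*Step 1: a nonzero multiplier.* Let $\mathcal E$ consist of a real orthonormal basis and its negatives. Let $\mathcal U\supset\mathcal E$ be a finite set of unit vectors. Consider all families

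$$r_u=\sum_aS_{ua}(N_au-d_{ua})+\sum_{u'\in\mathcal U}L_{uu'}u',\qquad u\in\mathcal U,$$

with $S_{ua}>0$, $|d_{ua}|<\varepsilon$, and $L\in\mathcal Z$. They form an open convex cone. This cone excludes zero, since otherwise the perturbations $-d_{ua}u^{\mathsf H}$ would produce a nonzero solution.

Separation gives a nonzero family $(\phi_u)$ with $\sum_u\langle\phi_u,r_u\rangle\ge0$ on the cone. Isolating one unit gives $\langle\phi_u,N_au\rangle\ge\varepsilon|\phi_u|$. Next take $L=\zeta\zeta^\top$, where $\zeta_u=t$, $\zeta_{u'}=-t'$, and the other entries vanish. Letting the ratings tend to zero gives

$$\langle t\phi_u-t'\phi_{u'},\,tu-t'u'\rangle\ge0\qquad(t,t'\ge0). \tag{11}$$

For a given $u$, choose $e\in\mathcal E$ with $\langle\phi_u,e\rangle\ge|\phi_u|/2$. Then (11) yields

$$|\phi_u|\le\langle\phi_u,4e-u\rangle\le4\langle\phi_e,4e-u\rangle\le20|\phi_e| .$$

We can thus normalize $\max_{e\in\mathcal E}|\phi_e|=1$ and obtain a bound independent of $\mathcal U$. By Tychonoff's theorem, such a family exists on the whole unit sphere. Extend it by positive homogeneity, and replace $\phi(v)$ by $\phi(v)-\phi(-v)$. The resulting map is odd and monotone, and

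$$|\phi(v)|\le40|v|,\qquad\langle\phi(v),N_av\rangle\ge\varepsilon|\phi(v)||v|. \tag{12}$$

It is nonzero, because its pairing with $N_av$ is positive wherever the original map was nonzero.

*Step 2: a lower bound.* Suppose that $\phi(v_i)\to0$ for unit vectors $v_i\to z$. Monotonicity between $v$ and $tv_i$ gives $\langle\phi(v),v-tz\rangle\ge0$ for every real $t$. Hence $\langle\phi(v),z\rangle=0$ for all $v$.

Fix $v$, a type $a$, and $y$ with $|y-N_az|<\varepsilon$. Put $x=v-y+tz$. For large $t$, we have $\big|y-N_ax/|x|\big|<\varepsilon$, so (12) gives $\langle\phi(x),y\rangle\ge0$. Monotonicity also gives

$$0\le\langle\phi(v)-\phi(x),y-tz\rangle=\langle\phi(v),y\rangle-\langle\phi(x),y\rangle .$$

Thus $\langle\phi(v),y\rangle\ge0$. The same holds for $-v$, so $\phi(v)$ is orthogonal to an open ball. This forces $\phi\equiv0$, a contradiction.

Therefore $|\phi(v)|\ge c_0|v|$ for some $c_0>0$. Equations (10) and (12) now give $\sigma\ge\varepsilon c_0/40$. ∎

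### D. Proof of Theorem 3

Clearly (a) implies (b). Both (b) and (c) include stability of the single-converter tests, which we assume from here on.

Fix $s\in\overline{\mathbb C}_+$ and a reference type $1$. For $\xi\in[0,1/\lambda]$, define

$$K_a=Q_a-Q_1,\qquad g(\xi)=\xi P_2(I+\xi M_1)^{-1}P_1,\qquad h_a(\xi)=1+K_ag(\xi).$$

The determinant lemma gives $h_a=\chi_a/\chi_1\ne0$. It also factors the determinant of a fleet as

$$\det(I+X\otimes M_1)\,\det\big(I+\operatorname{diag}(K_k)\,g(X)\big), \tag{13}$$

where $g(X)$ is defined by diagonalizing $X$. The first factor is nonzero.

*Equivalence of (b) and (c).* A two-converter test has $X=\xi_1I+(\xi_2-\xi_1)ee^\top$, with $e=(\sqrt\theta,\sqrt{1-\theta})^\top$. The second factor of (13) is then

$$\theta\,h_a(\xi_2)h_b(\xi_1)+(1-\theta)\,h_a(\xi_1)h_b(\xi_2).$$

Hence (b) says that (9) holds throughout $\overline{\mathbb C}_+$.

The ratio in (9) has no zeros or poles in $\overline{\mathbb C}_+$ and is positive at $\infty$. Its argument, normalized to vanish at $\infty$, is harmonic. If (9) holds on the imaginary axis, this argument lies in $(-\pi,\pi)$ there, and hence everywhere by the maximum principle. Thus (b) and (c) are equivalent.

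*(b) ⇒ (a).* Suppose that (13) vanishes. Then there is $u\ne0$ with $y=g(X)u$ and $u_k=-K_ky_k$. Compute the Gram matrix of $u$ and $y$ first in the standard basis and then in an orthonormal eigenbasis of $X$. This gives

$$\sum_a\alpha_a\begin{bmatrix}-K_a\\1\end{bmatrix}\begin{bmatrix}-K_a\\1\end{bmatrix}^{\mathsf H}=\sum_m\beta_m\begin{bmatrix}1\\g(\xi_m)\end{bmatrix}\begin{bmatrix}1\\g(\xi_m)\end{bmatrix}^{\mathsf H}, \tag{14}$$

where $\xi_m\in[0,1/\lambda]$, and the coefficients are nonnegative and not all zero.

Hermitian $2\times2$ matrices form a real space of dimension four. By Carathéodory's theorem, a relation (14) holds with at most five terms, all with positive coefficients. Taking traces shows that neither side is empty. One side has at most two terms.

*Case 1: the right side involves only $\xi_1\le\xi_2$.* Multiply (14) on the left by $[-g(\xi_2),\,1]$ and on the right by $[-g(\xi_1),\,1]^{\mathsf H}$. This gives

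$$\sum_a\alpha_ah_a(\xi_2)\overline{h_a(\xi_1)}=0 .$$

So the convex hull of the points $h_a(\xi)/h_a(\xi_1)$ contains zero at $\xi=\xi_2$. At $\xi=\xi_1$, all these points equal $1$. At the first $\xi>\xi_1$ for which the hull contains zero, zero lies on its boundary, and thus on a segment between two of the points. The ratio of those two points is negative, which contradicts (9).

*Case 2: the left side involves only types $a,b$.* Multiply (14) on the left by $[1,\,K_b]$ and on the right by $[1,\,K_a]^{\mathsf H}$. This gives

$$\sum_m\beta_mh_b(\xi_m)\overline{h_a(\xi_m)}=0 .$$

The continuous curve $h_b(\xi)/h_a(\xi)$ avoids zero but has zero in its convex hull. Its continuous argument must therefore vary by at least $\pi$. Two of its values then have a negative ratio, which again contradicts (9). ∎

### E. Proof of Theorem 4

We first construct constant matrices with the required properties, and then realize them by supplementary controllers.

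*Step 1: a spiral polygon.* Write $n=2m$ and $\beta=\pi/m$. For $r\ge1$ and $i\in\mathbb Z$, put

$$U_i=r^i(\cos i\beta,\ \sin i\beta)^\top,$$

and define $W_i\in\mathbb R^2$ by $W_i^\top U_i=W_i^\top U_{i+1}=1$. For integers $a,b$, let

$$p_a=U_{\lceil a/2\rceil},\qquad q_a=W_{\lfloor a/2\rfloor},\qquad\Gamma_{ab}=q_a^\top p_b .$$

Then $p_{a+n}=-r^mp_a$ and $q_{a+n}=-r^{-m}q_a$. Hence $p_aq_a^\top$ has period $n$. Also, $\Gamma_{ab}=1$ whenever $|a-b|\le1$.

We claim that, for $r>1$ sufficiently close to $1$,

$$|\Gamma_{ab}+\Gamma_{ba}|\le2\qquad\text{whenever }|a-b|\le n-2. \tag{15}$$

It remains to consider $2\le b-a\le n-2$. With $G(e)=W_0^\top U_e$, we have $\Gamma_{ab}=G(e_1)$ and $\Gamma_{ba}=G(e_2)$, where

$$e_1=\lceil b/2\rceil-\lfloor a/2\rfloor\in[1,m],\qquad e_2=\lceil a/2\rceil-\lfloor b/2\rfloor\in[1-m,0],$$

and $e_1-e_2=b-a$. At $r=1$,

$$G(e)=\frac{\cos((e-\tfrac12)\beta)}{\cos(\beta/2)}\in[-1,1].$$

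The equality $|G(e_1)+G(e_2)|=2$ then requires $(e_1,e_2)=(1,0)$ or $(m,1-m)$. These give $b-a=1$ or $n-1$, both of which are excluded. So finitely many strict inequalities hold at $r=1$, and they persist nearby. Fix $r>1$ satisfying (15).

*Step 2: omitting one type gives a positive margin.* For $0<\vartheta<1$, define the $n$ matrices

$$A_a=I-\vartheta p_aq_a^\top .$$

Any $n-1$ of them can be labeled by consecutive integers, so (15) holds for all their pairs. Consider (2) with these matrices. Form $X$ as in (3), using $B=L+S$, so that $X$ has nonnegative entries and $\|X\|\le1$. Index $p,q,\Gamma$ by the labels of the units, and put $y_k=q_k^\top\hat v_k$. Then

$$\hat v_k=\sum_lX_{kl}(\hat d_l+\vartheta p_ly_l),\qquad y=\vartheta(X\circ\Gamma)y+f, \tag{16}$$

where $\|f\|\le\max_k|q_k|\,\|\hat d\|$. By (15) and the nonnegativity of $X$,

$$\operatorname{Re}y^{\mathsf H}(X\circ\Gamma)y\le\sum_{k,l}X_{kl}|y_k||y_l|\le\|y\|^2 .$$

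Thus $(1-\vartheta)\|y\|\le\|f\|$. Equation (16) now bounds $\|\hat v\|$ by a multiple of $\|\hat d\|$ that does not depend on the fleet.

*Step 3: a ring containing all types is singular.* Take unit ratings and labels $a=1,\dots,2n$. Let $L_c$ be the Laplacian of the cycle, and put $X_t=(I+tL_c)^{-1}$. Since $\Gamma_{aa}=1$,

$$X_t\circ\Gamma=I-t\,L_c\circ\Gamma+O(t^2).$$

We have $\Gamma_{2n,1}=r^{-n}$ and $\Gamma_{1,2n}=r^n$. Hence $L_c\circ\Gamma$ is the operator $y_a\mapsto2y_a-y_{a-1}-y_{a+1}$ with boundary condition $y_{a+2n}=r^{-n}y_a$. Its eigenvalues are

$$2-\zeta-\zeta^{-1},\qquad\zeta^{2n}=r^n .$$

They are distinct because $|\zeta|=\sqrt r>1$. The eigenvalue for $\zeta=\sqrt r$ is negative.

A simple real eigenvalue stays real under small real perturbations. So, for some small $t>0$, the matrix $X_t\circ\Gamma$ has a real eigenvalue greater than $1$. Choose $\vartheta$ to be its reciprocal. The corresponding eigenvector $y$, inserted in (16), gives a nonzero solution with $d=0$ and $L=tL_c$.

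Now put

$$N_a^*=\tau A_a-(\Lambda-\lambda)I .$$

For large $\tau$, every $n-1$ of these matrices have a positive margin, by Step 2, (M1), and (M2). With all of them present, (2) is singular for $L=\tau tL_c+(\Lambda-\lambda)I$. This ring has $B=\Lambda I+\tau tL_c$, so its gSCR is $\Lambda$.

*Step 4: realization by stable transfer matrices.* Let $\Omega\subset(\mathbb C^{2\times2})^n$ be the set of tuples in which every $n-1$ entries have a positive margin. It is open by (M1) and invariant under conjugation. By (M2) and (M3), it is star-shaped about $(I,\dots,I)$. It contains $\mathcal N^*=(N_a^*)$.

Put $N_0=\lambda I+M_0$ and $\mathcal N_0(s)=(N_0(s),\dots,N_0(s))$. By the hypothesis on the legacy unit and (M3), $\mathcal N_0$ maps $\overline{\mathbb C}_+$ into $\Omega$.

By connectedness and Weierstrass approximation, there is a polynomial path $\Psi:[0,1]\to\Omega$ from $\mathcal N_0(j\omega_*)$ to $\mathcal N^*$. It maps some compact complex neighborhood $O$ of $[0,1]$ into $\Omega$. Define

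$$\eta(z)=\frac1J\sum_{i=1}^J\frac1{1+2^{-i}z}.$$

For $\operatorname{Re}z\ge0$, each summand has real part in $[0,1]$. Its imaginary part has modulus at most $\min(x_i,1/x_i)$, where $x_i=2^{-i}|z|$. These bounds sum to at most $4$. Hence $\eta(\overline{\mathbb C}_+)\subset O$ for large $J$. Also, $\eta(0)=1$ and $\eta(\infty)=0$.

Set

$$\Phi(z)=\Psi(\eta(z))-\Psi(0),\qquad\Phi^\sharp(z)=\overline{\Phi(\bar z)},\qquad h(s)=\frac{s\det P_1(s)\det P_2(s)}{(s+1)^2},$$

and, for $\delta>0$,

$$\Delta(s)=h(s)\left[\frac{\Phi\big((s-j\omega_*)/\delta\big)}{h(j\omega_*)}+\frac{\Phi^\sharp\big((s+j\omega_*)/\delta\big)}{h(-j\omega_*)}\right].$$

The bracket is proper, stable, and real-rational. As $\delta\to0$, the following estimates hold uniformly on $\overline{\mathbb C}_+$:

- Where $|s-j\omega_*|\le\sqrt\delta$, we have $\mathcal N_0+\Delta=\Psi\big(\eta((s-j\omega_*)/\delta)\big)+o(1)$.
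- Where $|s+j\omega_*|\le\sqrt\delta$, the conjugate estimate holds.
- Elsewhere, $\Delta=o(1)$.

Thus all values of $\mathcal N_0+\Delta$ lie within $o(1)$ of a fixed compact subset of $\Omega$.

At $s_*=j\omega_*+\delta^2$, the value is $\mathcal N^*+o(1)$. The numbers $1$ and $1/(j\omega_*+1)$ are linearly independent over $\mathbb R$. We can therefore add $h(s)\big(E_0+E_1/(s+1)\big)$ to $\Delta$, with real tuples $E_0,E_1=o(1)$, to make this value exactly $\mathcal N^*$. For small $\delta$, we obtain

$$(\mathcal N_0+\Delta)(\overline{\mathbb C}_+)\subset\Omega,\qquad(\mathcal N_0+\Delta)(s_*)=\mathcal N^*. \tag{17}$$

*Step 5: the controllers.* Take

$$Q_a=\frac{s}{(s+1)^2}\,\operatorname{adj}(P_1)\,\frac{\Delta_a}{h}\,\operatorname{adj}(P_2).$$

Each $Q_a$ is stable and strictly proper, and it vanishes at $s=0$. The controller $Q_a(I+P_3Q_a)^{-1}$ is therefore strictly proper with zero dc gain. By (4), $M_a=M_0+\Delta_a$, which satisfies Assumption 1.

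The first relation in (17), together with compactness and (M4), proves (i). The second shows that the ring of Step 3 has the mode $s_*$, which proves (ii). ∎

### F. Proof of Theorem 5

Fix $\omega$, and put $K=\kappa\gamma\ge1$ and $t=\varepsilon/(42K^2)$. Choose a $t^2$-net $\mathcal U$ of the unit sphere of $\mathbb C^2$. This sphere has dimension three, so we can take $|\mathcal U|=O(t^{-6})$. Choose the absolute constant $C$ so that the hypothesis covers fleets with $6|\mathcal U|$ units.

*Step 1: a multiplier on the net.* Consider solutions of (2) with $L\in\mathcal Z$ and one bus of voltage $u$ for each $u\in\mathcal U$. The units at that bus enter the current law and the gain inequality only through

$$\sum_aS_{ua}\big(N_au-d_{ua},\ \gamma^2|d_{ua}|^2-1\big)\in\mathbb R^5 .$$

By Carathéodory's theorem, at most six units reproduce this sum. Hence the gain inequality holds for all these solutions.

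Apply Lemma 2 to the cone of line terms generated by $L\in\mathcal Z$. It gives values $\phi_u$ satisfying (8) and (11). Extend them by positive homogeneity to the rays through $\mathcal U$. The resulting map is monotone and satisfies (8) on these rays.

*Step 2: extension.* Every monotone relation on a Euclidean space has a maximal monotone extension. The domain of that extension lies between a convex set and its closure [19, Prop. 12.6 and Thm. 12.41]. The convex hull of our rays is $\mathbb C^2$, so the domain is all of $\mathbb C^2$. Select a single-valued extension $\phi$.

*Step 3: the error.* Put $\psi=\phi/\gamma$ and $A=\gamma N_a(j\omega)$, so that $\|A\|\le K$. On the rays, (8) reads

$$|\psi(p)-Ap|^2\le|Ap|^2-|p|^2. \tag{18}$$

Take $v\ne0$. We use only monotonicity between $v$ and points on the rays, which is invariant under scaling. We may therefore assume $|v|=1$.

Write $\psi(v)-Av=Re$, with $R\ge0$ and $|e|=1$. Choose $p$ on a ray with $|p|=|v+te|$ and $|p-v-te|\le2t^2$. Then $|p-v|\le2t$, and monotonicity gives

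$$\langle\psi(v)-\psi(p),e\rangle\le2t\,|\psi(v)-\psi(p)| .$$

With $H=|\psi(p)-Av|$, this implies $R-H\le2t(R+H)$. Since $t\le1/8$, we obtain $R^2\le(1+15t)H^2$.

By (18),

$$|\psi(p)-Ap|\le K(1+t),\qquad|\psi(p)-Ap|^2\le|Av|^2-1+7K^2t .$$

Since $H\le|\psi(p)-Ap|+2Kt$, it follows that

$$H^2\le2K^2,\qquad H^2\le|Av|^2-1+12K^2t .$$

Therefore $R^2\le|Av|^2-1+42K^2t$. Equivalently, for all $v$ and $a$,

$$2\langle\phi(v),N_a(j\omega)v\rangle\ge(1-\varepsilon)|v|^2+\gamma^{-2}|\phi(v)|^2 .$$

Lemma 1 and (10) give $\sigma(\mathcal N(j\omega))\ge\sqrt{1-\varepsilon}/\gamma$. Finally, $(1-\varepsilon)^{-1/2}\le1+\varepsilon$ for $\varepsilon\le1/2$, and (M4) completes the proof. ∎
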